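\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\pmax}{\phi_{\max}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Convergence Proof for Connectivity-Aware\\ Semi-Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In semi-decentralized federated learning, clients relay their updates over device-to-device (D2D) links before a server samples some of them. Parasnis et al.\ gave an $\mathcal O(1/t)$ bound on the optimality gap of such a method over time-varying directed clusters, in terms of the two largest singular values of each cluster's weight matrix. We give a short, self-contained proof of their theorem under the same assumptions and step-sizes. The network enters only through a vector of random weights, and local training enters only through the largest root-mean-square distance a client moves in a round. One expansion of the squared error then yields the usual recursion for stochastic gradient descent. The resulting bound is smaller than the original: one term disappears, and the remaining $\mathcal O(1/t)$ coefficient no longer grows with the number of local steps.
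\end{abstract}

\section{Introduction}
Federated learning (FL)~\cite{mcmahan} trains a shared model by alternating stochastic gradient descent (SGD) at the clients with averaging at a server. Device-to-server (D2S) transmissions are expensive, so semi-decentralized methods let nearby clients pool their updates over D2D links first. A small sample of clients can then carry information from much of the network.

Parasnis, Hosseinalipour, Chu, Chiang, and Brinton~\cite{source} quantified this effect for directed, time-varying clusters. They combined the sample size and the cluster topologies into a \emph{connectivity factor} $\phi(t)$. Their main result~\cite[Theorem~4.5]{source} bounds the expected optimality gap whenever $\phi(t)$ stays below a threshold $\pmax$.

Their analysis introduces an auxiliary model, the one that full participation would produce, and splits the error into two parts. The sampling error and the error of the auxiliary model are then estimated separately, using a gradient diversity lemma and two measures of heterogeneity. We show that this split is unnecessary. A single quantity bounds both the bias and the second moment of the server's step, and the triangle inequality bounds that quantity in terms of itself.

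\subsection{Summary of Contributions}
\begin{enumerate}
\item \textbf{\textit{A Direct Proof:}} We derive~\cite[Theorem~4.5]{source} from two short lemmas and one expansion of a square. The proof uses no auxiliary model, function values, gradient diversity lemma, or sampling covariances, and it unrolls no recursion over the local steps.
\item \textbf{\textit{A Smaller Bound:}} With $T$ local steps, our $\mathcal O(1/t)$ coefficient is $96(2+\pmax)(\delta^2+\varrho^2/T)/\mu^2$, where $\delta$ measures heterogeneity, $\varrho$ noise, and $\mu$ strong convexity. This is at most the last of the two $\mathcal O(1/t)$ coefficients in~\cite{source}. The SGD noise need not be independent across clients.
\end{enumerate}

\textbf{\textit{Notation:}} Throughout, $[n]=\{1,\dots,n\}$, $\norm{\cdot}$ is the Euclidean norm, $\one$ is an all-ones vector, and $e$ is Euler's number. The two largest singular values of a square matrix $B$ are $\sigma_1(B)\ge\sigma_2(B)$, with $\sigma_2(B):=0$ if $B$ is $1\times1$.

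\subsection{Related Work}
\textit{\textbf{Semi-decentralized FL:}} D2D cooperation within clusters was studied in~\cite{lin}, and relaying of updates in~\cite{yemini}. The algorithm, the connectivity factor, and the theorem considered here are due to~\cite{source}; a journal version~\cite{journal} adds motion planning. We know of no other proof of the theorem. Our comparison rests on the chain of results in~\cite[Section~4]{source}, as we have not seen the proofs in its appendix or in~\cite{journal}. The insight that $\phi(t)$ controls the sampling error belongs to~\cite[Proposition~4.3]{source}, and the linear algebra in our Lemma~\ref{lem:weights} may well coincide with theirs.

\textit{\textbf{Analyses of Federated Averaging:}} The closest argument is that of Karimireddy et al.~\cite{scaffold} for star networks. From it we take the idea of expanding the squared error once per round and measuring client drift from the round's starting point. That analysis also uses a perturbed strong convexity inequality, a step-by-step drift recursion, and a sampling variance computation. It obtains a speedup in the number of sampled clients, as does the recent nonconvex analysis in~\cite{wang}. The overall bound of~\cite{source} has no such speedup, and we reach it without these three ingredients.

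\textit{\textbf{Other Borrowed Tools:}} Describing client sampling by random aggregation weights follows Fraboni et al.~\cite{fraboni}, although we do not need their covariance assumption. Bounding the drift by a fraction of itself is a known device, applied to sums of squared drifts in~\cite{lilyu}, for example. The final induction is standard for SGD (see, e.g.,~\cite{li}).

\section{Semi-Decentralized FL Setup}
This section and the next recall the setting of~\cite{source}.

\subsection{Learning Objective}
Each of $n$ clients has a differentiable loss $f_i:\R^p\to\R$ with minimizer $x_i^*$. The goal is to find the minimizer $x^*$ of $f:=\frac1n\sum_{i=1}^nf_i$.

\subsection{Network Model}
In round $t$, the D2D links form a digraph on $[n]$. It consists of $c$ clusters of sizes $n_1(t),\dots,n_c(t)$, with no links between clusters. Client $j$ has out-degree $d_j^+(t)\ge1$. The matrix $A(t)$ has entries $a_{ij}(t)=1/d_j^+(t)$ if $j$ transmits to $i$, and $a_{ij}(t)=0$ otherwise. It is block-diagonal, and its blocks $A_\ell(t)$ are column-stochastic:
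\begin{equation}\label{eq:col}
A_\ell(t)^\top\one=\one\qquad(\ell\in[c]).
\end{equation}
We use no other property of the graphs.

\section{The Connectivity-Aware Method}\label{sec:method}

\subsection{Local Model Updates}
Client $i$ starts from the global model, $x_i^{(t,0)}=x^{(t)}$, and takes $T\ge1$ steps
\begin{equation}\label{eq:sgd}
x_i^{(t,k+1)}=x_i^{(t,k)}-\eta_t\big(\nabla f_i(x_i^{(t,k)})+\xi_i^{(t,k)}\big),\qquad 0\le k<T,
\end{equation}
where $\xi_i^{(t,k)}$ is the gradient noise of a fresh mini-batch.

\subsection{Intra-Cluster and Global Aggregations}
After one D2D exchange, client $i$ holds $\Delta_i(t)=\sum_ja_{ij}(t)(x_j^{(t,T)}-x^{(t)})$. The server picks a sample size $m(t)\in[n]$ and draws a uniformly random set of $m_\ell(t)=m(t)n_\ell(t)/n$ clients from each cluster $\ell$. As in~\cite[Algorithm~1]{source}, these quotas are taken to be integers; Remark~\ref{rem:round} discusses rounding. With $\tau(t)\in\{0,1\}^n$ the indicator vector of the sample, the new model is
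\begin{equation}\label{eq:agg}
x^{(t+1)}=x^{(t)}+\frac1{m(t)}\sum_{i=1}^n\tau_i(t)\Delta_i(t).
\end{equation}
The connectivity factor is
\[
\phi(t):=\Big(\frac n{m(t)}-1\Big)\sum_{\ell=1}^c\frac{n_\ell(t)}n\phi_\ell(t),
\qquad
\phi_\ell(t):=\sigma_1^2(A_\ell(t))+\sigma_2^2(A_\ell(t))-1.
\]
The rule for picking $m(t)$ matters to the analysis only through the hypothesis $\phi(t)\le\pmax$.

\section{Convergence Analysis}

\subsection{Assumptions and Preliminaries}
The following assumptions, taken from~\cite{source}, hold throughout.

\begin{assumption}[\textbf{Strong Convexity}]\label{as:sc}
For some $\mu>0$ and all $i,x,y$, we have $(\nabla f_i(x)-\nabla f_i(y))^\top(x-y)\ge\mu\norm{x-y}^2$.
\end{assumption}

\begin{assumption}[\textbf{Smoothness}]\label{as:sm}
For some $\beta<\infty$ and all $i,x,y$, we have $\norm{\nabla f_i(x)-\nabla f_i(y)}\le\beta\norm{x-y}$.
\end{assumption}

\begin{assumption}[\textbf{Unbiasedness and Bounded Variance}]\label{as:noise}
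Given the history before local step $(t,k)$, each $\xi_i^{(t,k)}$ has mean zero and second moment at most $\varrho^2$.
\end{assumption}

As in~\cite{source}, let $\delta:=\beta\max_i\norm{x^*-x_i^*}$. We also write $\nu^2:=\delta^2+\varrho^2/T$. Assumptions~\ref{as:sc} and~\ref{as:sm} give $\mu\le\beta$. Since $\nabla f(x^*)=0$ and $\nabla f_i(x_i^*)=0$, they also give
\begin{equation}\label{eq:basic}
\nabla f(x)^\top(x-x^*)\ge\mu\norm{x-x^*}^2,
\qquad
\norm{\nabla f_i(x)}\le\beta\norm{x-x^*}+\delta.
\end{equation}
Finally, we need the two-vector case of Ky Fan's maximum principle~\cite{fan}.

\begin{fact}\label{fact:fan}
For a square matrix $B$ and orthonormal vectors $a,b$, we have $\norm{B^\top a}^2+\norm{B^\top b}^2\le\sigma_1^2(B)+\sigma_2^2(B)$.
\end{fact}
\begin{proof}
Let $v$ be a unit leading eigenvector of $BB^\top$. Then $\norm{B^\top a}^2\le\sigma_2^2+(\sigma_1^2-\sigma_2^2)(v^\top a)^2$, and likewise for $b$. Add the two inequalities and use $(v^\top a)^2+(v^\top b)^2\le1$.
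\end{proof}

\subsection{Results}
We first fix a round $t$ and drop its index. Let $\E_t$ denote expectation given the history at the start of the round. Let $\E_\tau$ denote expectation over the server's draw, given everything before it. Put
\[
x:=x^{(t)},\qquad x_i^k:=x_i^{(t,k)},\qquad r:=\norm{x-x^*},\qquad h:=T\eta.
\]
By~\eqref{eq:agg}, the server's step is a randomly weighted average of the clients' displacements:
\begin{equation}\label{eq:u}
u:=x^{(t+1)}-x=\frac1n\sum_{i=1}^nw_i\,(x_i^T-x),\qquad w:=\frac nmA^\top\tau.
\end{equation}
The first lemma contains all that we need to know about the network.

\begin{lemma}[\textbf{Aggregation Weights}]\label{lem:weights}
We have $\E_\tau w=\one$ and $\E_\tau\norm w^2\le n(1+\phi)$.
\end{lemma}
\begin{proof}
Let $z:=\frac nm\tau-\one$, so that $w=\one+A^\top z$ by~\eqref{eq:col}. Each client is drawn with probability $m/n$, so $\E_\tau z=0$. Hence $\E_\tau w=\one$ and $\E_\tau\norm w^2=n+\E_\tau\norm{A^\top z}^2$.

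Every draw contains exactly $mn_\ell/n$ clients of cluster $\ell$. The corresponding block of $z$ therefore satisfies $\one^\top z_\ell=0$ and $\norm{z_\ell}^2=n_\ell(\frac nm-1)$. If $z_\ell\ne0$, apply Fact~\ref{fact:fan} to $A_\ell$ with $a=\one/\sqrt{n_\ell}$ and $b=z_\ell/\norm{z_\ell}$. Since $A_\ell^\top a=a$, this gives $\norm{A_\ell^\top z_\ell}^2\le\phi_\ell\norm{z_\ell}^2$, which also holds if $z_\ell=0$. Summing over $\ell$ yields $\norm{A^\top z}^2\le n\phi$.
\end{proof}

Next, we bound how far the clients move. Write $\norm Y_{L^2}:=(\E_t\norm Y^2)^{1/2}$ and
\[
D:=\max_{i\in[n],\ 0\le k\le T}\norm{x_i^k-x}_{L^2}.
\]
This is finite, because each step~\eqref{eq:sgd} applies a Lipschitz map and adds square-integrable noise. Summing~\eqref{eq:sgd} and using $x_i^0=x$ gives
\begin{equation}\label{eq:path}
x_i^k-x=-k\eta\nabla f_i(x)-\eta\sum_{j=1}^{k-1}\big(\nabla f_i(x_i^j)-\nabla f_i(x)\big)-\eta\sum_{j=0}^{k-1}\xi_i^j.
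\end{equation}

\begin{lemma}[\textbf{Client Displacement}]\label{lem:disp}
If $4Th\beta\le1$, then $D^2\le h^2(2\beta^2r^2+6\nu^2)$.
\end{lemma}
\begin{proof}
We bound the $L^2$ norms of the three terms in~\eqref{eq:path}. The first is at most $h(\beta r+\delta)$ by~\eqref{eq:basic}. By smoothness, the second is at most $(T-1)\eta\beta D\le\frac{T-1}{4T^2}D\le\frac D{16}$. The third is at most $\eta\sqrt T\varrho=h\varrho/\sqrt T$, because its summands are orthogonal in $L^2$ by Assumption~\ref{as:noise}. Taking the maximum over $i$ and $k$ and moving $D/16$ to the left, we obtain
\[
D\le\tfrac{16}{15}\,h\big(\beta r+\delta+\varrho/\sqrt T\big).
\]
By Cauchy--Schwarz, $(\beta r+\delta+\varrho/\sqrt T)^2\le(\frac12+\frac16+\frac16)(2\beta^2r^2+6\nu^2)$. The claim follows since $(\frac{16}{15})^2\cdot\frac56<1$.
\end{proof}

The two lemmas show that a whole round behaves like one SGD step of size $h$.

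\begin{proposition}[\textbf{One Round}]\label{prop:round}
If $\phi\le\pmax$ and $(4T+2\pmax)h\beta^2\le\mu$, then
\[
\E_t\norm{x^{(t+1)}-x^*}^2\le\Big(1-\frac{\mu h}2\Big)r^2+6(2+\pmax)h^2\nu^2.
\]
\end{proposition}
\begin{proof}
By~\eqref{eq:u} and Lemma~\ref{lem:weights}, we have $\E_tu=\frac1n\sum_i\E_t(x_i^T-x)$. Substitute~\eqref{eq:path} with $k=T$. The noise has mean zero and the middle term has $L^2$ norm at most $h\beta D$, so
\begin{equation}\label{eq:bias}
\norm{\E_tu+h\nabla f(x)}\le h\beta D.
\end{equation}
Cauchy--Schwarz in~\eqref{eq:u} and Lemma~\ref{lem:weights} give
\begin{equation}\label{eq:second}
\E_t\norm u^2\le\frac1{n^2}\,\E_t\Big[\big(\E_\tau\norm w^2\big)\sum_i\norm{x_i^T-x}^2\Big]\le(1+\pmax)D^2.
\end{equation}
Therefore
\begin{align*}
\E_t\norm{x^{(t+1)}-x^*}^2
&=r^2+2(x-x^*)^\top\E_tu+\E_t\norm u^2\\
&\stackrel{(a)}\le(1-2\mu h)r^2+2h\beta rD+(1+\pmax)D^2\\
&\stackrel{(b)}\le(1-2\mu h+h^2\beta^2)r^2+(2+\pmax)D^2\\
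&\stackrel{(c)}\le\big(1-2\mu h+(5+2\pmax)h^2\beta^2\big)r^2+6(2+\pmax)h^2\nu^2.
\end{align*}
Step $(a)$ uses~\eqref{eq:basic}, \eqref{eq:bias}, and~\eqref{eq:second}. Step $(b)$ uses $2h\beta rD\le h^2\beta^2r^2+D^2$. Step $(c)$ is Lemma~\ref{lem:disp}, which applies because $4Th\beta\le\mu/\beta\le1$. Finally, $5+2\pmax\le\frac32(4T+2\pmax)$, so $(5+2\pmax)h^2\beta^2\le\frac32\mu h$.
\end{proof}

Iterating over the rounds gives the main result. Its second assertion is~\cite[Theorem~4.5]{source}.

\begin{theorem}\label{thm:main}
Let $\pmax\ge0$. Run the method of Section~\ref{sec:method} with $\phi(t)\le\pmax$ and $\eta_t=\frac4{T\mu(t+t_1)}$ for all $t\ge0$, where $t_1\ge(16T+8\pmax)(\beta/\mu)^2$. Then, for all $t\ge0$,
\begin{equation}\label{eq:main}
\E\norm{x^{(t)}-x^*}^2\le\Big(\frac{t_1}{t+t_1}\Big)^2\E\norm{x^{(0)}-x^*}^2+\frac{96(2+\pmax)(\delta^2+\varrho^2/T)}{\mu^2(t+t_1)}.
\end{equation}
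In particular, with $t_1=\lfloor4(1-\frac1T)+(16T+8\pmax)(\beta/\mu)^2+1\rfloor$ and $\Gamma:=f(x^*)-\frac1n\sum_if_i(x_i^*)$,
\begin{align}
\E\norm{x^{(t)}-x^*}^2
&\le\Big(\frac{t_1}{t+t_1}\Big)^2\E\norm{x^{(0)}-x^*}^2
+\frac{16}{t+t_1}\Big(\frac{\varrho^2}{nT\mu^2}+\frac{6\beta\Gamma}{T\mu^2}\Big)\notag\\
&\quad+\frac{32T+16\pmax}{t+t_1}\Big(\frac{2\varrho^2}{T\mu^2}+\frac{4e(\varrho^2+2\delta^2)}{T\mu^2}+\frac{6\delta^2}{\mu^2}\Big).\label{eq:orig}
\end{align}
\end{theorem}
\begin{proof}
Put $R_t:=\E\norm{x^{(t)}-x^*}^2$, $s:=t+t_1\ge16$, and $C:=96(2+\pmax)\nu^2/\mu^2$. In round $t$ we have $h=4/(\mu s)$, so the lower bound on $t_1$ gives $(4T+2\pmax)h\beta^2\le\mu$. Taking expectations in Proposition~\ref{prop:round} yields
\[
R_{t+1}\le\Big(1-\frac2s\Big)R_t+\frac C{s^2}.
\]
Inequality~\eqref{eq:main} reads $R_t\le t_1^2R_0/s^2+C/s$, and it is clear for $t=0$. If it holds for $t$, then
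\[
R_{t+1}\le\frac{s-2}{s^3}\,t_1^2R_0+\frac{s-1}{s^2}\,C\le\frac{t_1^2R_0}{(s+1)^2}+\frac C{s+1},
\]
because $(s-2)(s+1)^2=s^3-3s-2\le s^3$ and $(s-1)(s+1)\le s^2$. This proves~\eqref{eq:main}.

The particular $t_1$ in the statement is admissible, since $\lfloor y+1\rfloor>y$ for every real $y$. Moreover,
\[
C=(32+16\pmax)\Big(\frac{6\varrho^2}{T\mu^2}+\frac{6\delta^2}{\mu^2}\Big).
\]
As $T\ge1$ and $6\le2+4e$, the term $C/s$ is at most the last term of~\eqref{eq:orig}. The middle term of~\eqref{eq:orig} is non-negative because $\Gamma\ge0$. Hence~\eqref{eq:main} implies~\eqref{eq:orig}.
\end{proof}

The proof also explains the factor $2+\pmax$ in~\eqref{eq:main}. The second moment of the aggregation weights contributes $1+\pmax$, and the bias caused by local training contributes the remaining $1$.

\begin{remark}[The offset $t_1$]
The smaller constants in Proposition~\ref{prop:round} matter for the stated step-sizes. The one-round estimate printed in~\cite[Proposition~4.4]{source} multiplies $R_t$ by $(1-\mu\eta_t)^T+(27+4e)T^2\beta^2\eta_t^2(2T+\phi(t))$. For $T=1$, $\beta=\mu$, and $\pmax=0$, we have $t_1=17$, and this multiplier exceeds $4$ at $t=0$. Iterating that estimate as printed therefore does not give the factor $(17/18)^2$ in~\eqref{eq:orig} at $t=1$. Theorem~\ref{thm:main} shows that the stated $t_1$ is nevertheless valid.
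\end{remark}

\begin{remark}[Rounding the quotas]\label{rem:round}
The description in~\cite[Section~3.3]{source} rounds each quota up, but it also requires the quotas to sum to $m(t)$. This forces them to be integers before rounding, as we assumed.

The requirement cannot simply be dropped. Take two directed cycles with $2$ and $3$ clients, whose losses are $\frac12(x-3)^2$ and $\frac12(x+2)^2$ respectively. Use exact gradients and $T=m=1$. Rounding up draws one client from each cluster, so the iteration started at $\frac12$ never moves, although $x^*=0$.

Rounded quotas $m_\ell=\lceil mn_\ell/n\rceil$ are harmless if the server weights the sampled clients of cluster $\ell$ by $n_\ell/(nm_\ell)$ in place of $1/m$. In Lemma~\ref{lem:weights}, take $z_\ell=\frac{n_\ell}{m_\ell}\tau_\ell-\one$. This vector has expectation zero, is orthogonal to $\one$, and satisfies $\norm{z_\ell}^2=n_\ell(\frac{n_\ell}{m_\ell}-1)\le n_\ell(\frac nm-1)$. Since $\phi_\ell\ge0$ by~\eqref{eq:col}, the lemma and Theorem~\ref{thm:main} hold unchanged.
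\end{remark}

\section{Conclusion}
We have proved the convergence theorem of~\cite{source}, with a smaller bound, from two moments of the aggregation weights and one estimate of client displacement. The network appears only in Lemma~\ref{lem:weights}, so the proof applies to any relaying and sampling scheme whose weights satisfy that lemma. A natural next step is to ask whether an equally short argument can capture a speedup in the number of clients.

\end{document}
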